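# Block-wise sliced inverse regression identifies a Gaussian single index for every link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data stream versions of SIR (Sliced Inverse Regression) discard each block of observations and keep its estimated directions. We ask what these directions reveal when the block size $n$ is fixed and the number $T$ of blocks grows. The regressor is Gaussian of dimension $p$, and each block is cut into $H$ slices of equal size. We show that the stored directions, together with the covariance of the regressor, determine the index of every single index model in which the response depends on the regressor. This includes the symmetric links on which SIR fails. For the usual SIR estimator, the result holds when $n>p\ge H+2$ and all $H-1$ directions are kept. When $n=p+1$, it is enough to average the standardized projectors. For larger blocks, averaging can select a direction orthogonal to the index, and we give another spectral estimator, which is root-$T$ consistent and asymptotically normal. If the covariance is known, the leading direction of blocks of six observations suffices in any dimension $p\ge3$. With known covariance, the result extends to $K<p/2$ indices under a nondegeneracy condition.

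**Keywords:** Sliced Inverse Regression (SIR), data stream, symmetric dependence, identifiability

## 1 Introduction

A single index model relates a real response $Y$ to a regressor $X\in\mathbb R^p$ through

$$Y=f(X'\beta,\varepsilon),\tag{1}$$

where the link $f$ is unknown and the error $\varepsilon$, possibly vector-valued, is independent of $X$. The target is the line spanned by $\beta$, called the effective dimension reduction (EDR) direction. SIR (Li, 1991) extracts it from the variation of $\mathbb E(X|Y)$.

The method has a well-known blind spot. If $X$ is centered Gaussian and $Y=(X'\beta)^2+\varepsilon$, then $\mathbb E(X|Y)$ is constant and the population SIR matrix vanishes. The usual remedies involve second inverse moments (Cook and Weisberg, 1991; Li and Wang, 2007; Liu *et al.*, 2026). For suitable links, however, any prescribed number of inverse moments are constant (Damian *et al.*, 2024). Methods that avoid this difficulty compute other statistics from the raw observations (Zhu and Zeng, 2006; Sheng and Yin, 2013).

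For data arriving in blocks, Chavent *et al.* (2014) proposed to run SIR in each block, store the resulting directions, and combine them. They regard this as giving up a little of the accuracy of pooled SIR in order to save storage and time. Their theory has a fixed number of blocks of growing size. Distributed and online versions of SIR have since been developed by Liquet and Saracco (2016), Cai *et al.* (2020), Xu *et al.* (2022) and Li *et al.* (2025). These versions all aim at the eigenvectors of the population SIR matrix, so their guarantees say nothing when that matrix vanishes.

We ask what can be learned from the stored directions when the blocks stay small and the stream is long. For a Gaussian regressor and equal slices, they identify the index even when pooled SIR cannot. The pooled sample gives one random direction, whereas the stream gives access to the *distribution* of the block direction. This distribution is symmetric about the index. The main point is to prove that it is never uniform unless $Y$ is independent of $X$. We prove this for the usual SIR subspace when $n>p\ge H+2$. We also prove it for any number of leading directions when the covariance is known and $H\ge3$. Both statements hold at a fixed block size, with no condition on the link.

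Several earlier ideas are related to ours. Fan *et al.* (2019) use symmetry to locate the eigenvectors of an expected projector in distributed principal component analysis. Ye and Weiss (2003) use the variability of estimated directions to choose a method and a dimension. Banerjee *et al.* (2019) show that splitting a sample can improve on pooling in nonstandard problems. Our main tool is an extension, to any number of samples of any common size, of a two-sample inequality of Lehmann (1951).

Section 2 treats the usual SIR estimator and gives the population and sample versions of the aggregation procedures. Section 3 deals with a known covariance, and Section 4 with multiple indices. Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2 Recovering the index from the block directions

### 2.1 SIR in block $t$

The following assumptions are in force throughout.

- (A1) The blocks are independent. Each consists of $n$ independent observations from the model, with $X\sim\mathcal N_p(\mu,\Sigma)$ and $\Sigma$ invertible.
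- (A2) We have $n=Hc$ for integers $H\ge2$ and $c\ge2$. Each block is sorted by $Y$, ties being broken at random, and cut into slices $S_1,\dots,S_H$ of $c$ consecutive observations.

In block $t$, let $\bar X$ be the mean, $\bar X_h$ the mean of slice $h$, and $\widehat\Sigma_t$ the unbiased covariance estimator. Put

$$\widehat\Gamma_t=\frac1H\sum_{h=1}^H(\bar X_h-\bar X)(\bar X_h-\bar X)'.$$

In this section $n>p\ge H$. The block stores the range $\widehat E_t$ of $\widehat\Sigma_t^{-1}\widehat\Gamma_t$, that is, the span of its $d=H-1$ SIR directions. With two slices this is a single direction. No eigenvalue is stored.

Normalize $\beta$ by $\beta'\Sigma\beta=1$, and set

$$Z=\Sigma^{-1/2}(X-\mu),\qquad \eta=\Sigma^{1/2}\beta,\qquad x=\eta'Z .$$

Let $P_t$ be the orthogonal projector onto $\Sigma^{1/2}\widehat E_t$. The $P_t$ are independent copies of a random projector $P$ of rank $d$. We write $\nu$ for its distribution and $\nu_0$ for the uniform distribution on projectors of rank $d$. Finally, $\tau=\eta'P\eta$ is the squared cosine between the index and the block subspace.

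### 2.2 Distribution of the block directions

Let

$$W=\sum_{h=1}^H\sum_{i\in S_h}(x_i-\bar x_h)^2$$

be the within-slice sum of squares of the true index.

**Theorem 1** *Assume model (1), (A1)-(A2) and $n>p\ge H+2$. Then*

$$\mathbb E\frac{\tau}{1-\tau}=\frac{H-1}{p-H-1}+\frac{n-p+H-2}{p-H-1}\Big\{(n-H-2)\,\mathbb E(1/W)-1\Big\}.\tag{2}$$

*The term in braces is finite and nonnegative, and it vanishes if and only if $Y$ is independent of $X$. Consequently, $\nu=\nu_0$ if and only if $Y$ is independent of $X$.*

The first term in (2) is the value for a uniformly distributed subspace. Measured by the mean squared cotangent, SIR therefore does strictly better than a random guess under every form of dependence.

### 2.3 Population and sample versions of the estimators

**Averaging the projectors.** The non-adaptive criterion of Chavent *et al.* (2014), also used by Liquet and Saracco (2016), amounts to diagonalizing the average of the block projectors. On the standardized scale, its population version is $\mathbb E(P)$.

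**Theorem 2** *Assume model (1) and (A1)-(A2).*

*(i) If $n=p+1$ and $Y$ is not independent of $X$, the largest eigenvalue of $\mathbb E(P)$ is simple, with eigenvector $\eta$.*

*(ii) If $Y=x^2$ and $p\ge H\ge3$, then for all sufficiently large $n$ the smallest eigenvalue of $\mathbb E(P)$ is simple, with eigenvector $\eta$.*

Averaging thus succeeds for every link at the smallest block size for which SIR is defined. With larger blocks it can return a direction orthogonal to the index.

**A matrix valid for all block sizes.** In their adaptive procedure, Chavent *et al.* (2014) weight each block by its proximity to the latest block. We borrow this construction, exponentiate the weights, and let every block serve as the reference. For a projector $A$ of rank $d$, define

$$M(A)=\mathbb E\big[e^{\operatorname{tr}(AP)}P\big],\qquad C(A)=M(A)A-AM(A),\qquad N=\int C(A)'C(A)\,\nu(dA).\tag{3}$$

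The commutator $C(A)$ describes the rotation by which the other blocks pull on the reference $A$.

**Theorem 3** *Under the assumptions of Theorem 1,*

$$N=\lambda\Big\{\eta\eta'+\frac{I_p-\eta\eta'}{p-1}\Big\}$$

*for some $\lambda\ge0$, and $\lambda>0$ if and only if $Y$ is not independent of $X$. In that case $\eta$ is the principal eigenvector of $N$.*

**Sample version.** Let $\overline\Sigma_T=T^{-1}\sum_{t\le T}\widehat\Sigma_t$, and let $\widehat P_t$ be the projector onto $\overline\Sigma_T^{1/2}\widehat E_t$. Put

$$\widehat C_s=\frac1T\sum_{t=1}^Te^{\operatorname{tr}(\widehat P_s\widehat P_t)}\big(\widehat P_t\widehat P_s-\widehat P_s\widehat P_t\big),\qquad \widehat N_T=\frac1T\sum_{s=1}^T\widehat C_s'\widehat C_s.\tag{4}$$

Let $\widehat\eta_T$ be the principal unit eigenvector of $\widehat N_T$. When $n=p+1$, that of $T^{-1}\sum_t\widehat P_t$ may be used instead. The estimator of $\beta$ is $\widehat\beta_T=\overline\Sigma_T^{-1/2}\widehat\eta_T$.

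### 2.4 Asymptotic results

**Theorem 4** *Assume model (1), (A1)-(A2), and that $Y$ is not independent of $X$. Suppose that $n>p\ge H+2$ if $\widehat N_T$ is used, and that $n=p+1$ if the average projector is used. Choose the sign so that $\widehat\eta_T'\eta\ge0$. As $T\to\infty$ with $n$, $p$ and $H$ fixed,*

*(i) $\widehat\beta_T\to\beta$ almost surely;*

*(ii) $\sqrt T(\widehat\beta_T-\beta)$ converges in distribution to a centered, possibly singular, normal vector.*

Since the excess in (2) always has the same sign, different links cannot cancel each other. Theorems 2(i), 3 and 4 therefore remain valid, with the same proofs, if the links of the blocks are drawn independently from a common distribution, independently of the regressors. It suffices that $\beta$ and $\Sigma$ be common to all blocks and that $Y$ depend on $X$ with positive probability.

### 2.5 Computational complexity and data storage

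Take $H=2$, so that $\widehat P_t=b_tb_t'$ for a unit vector $b_t$. Then

$$\widehat N_T=\frac1T\sum_s\big(r_sr_s'+\|r_s\|^2b_sb_s'\big),\qquad r_s=\frac1T\sum_te^{(b_s'b_t)^2}(b_s'b_t)\{b_t-(b_s'b_t)b_s\}.$$

Given the block directions, computing $\widehat\beta_T$ takes $O(T^2p+Tp^2+p^3)$ operations and $O(Tp+p^2)$ storage. The only quantity stored besides the directions is $\overline\Sigma_T$, which does not involve the responses.

## 3 Extension to leading directions with known covariance

Suppose now that $\Sigma$ is known, as it is when the regressor is simulated. Let $\widehat E_t$ be spanned by the $d$ leading eigenvectors of $\Sigma^{-1}\widehat\Gamma_t$, where $1\le d\le\min(H-1,p-1)$. The other definitions are unchanged. The block size may now be smaller than $p$.

**Theorem 5** *Assume model (1) and (A1)-(A2), with $\widehat E_t$ defined as in this section.*

*(i) If $H\ge3$, then $\nu=\nu_0$ if and only if $Y$ is independent of $X$. If moreover $p\ge3$, the conclusions of Theorem 3 hold, and under dependence so do those of Theorem 4 for $\widehat N_T$.*

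*(ii) If $H=2$ and $(x,Y)$ has the same distribution as $(-x,Y)$, then $\nu=\nu_0$.*

With $H=3$, $c=2$ and $d=1$, one direction from each block of six observations identifies the index in any dimension $p\ge3$. No smaller block with equal slices has this property. Part (ii) excludes $H=2$, and for $c=1$ the matrix $\widehat\Gamma_t$ does not depend on the responses.

Part (ii) should also be compared with Theorem 1. With two slices, symmetric links are visible only because the covariance is estimated within the block.

## 4 Extension to multiple indices model

Consider the model

$$Y=f(X'\beta_1,\dots,X'\beta_K,\varepsilon),\tag{5}$$

with $\varepsilon$ independent of $X$. Let $E=\Sigma^{1/2}\operatorname{Span}(\beta_1,\dots,\beta_K)$ be the standardized EDR subspace, of known dimension $K\ge1$. We assume:

- (A3) There is no nonzero $e\in E$ such that $e'Z$ is independent of $Y$.

This is weaker than requiring every such $e'Z$ to have a nonconstant conditional mean or second moment, as in directional regression (Li and Wang, 2007).

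We keep the block subspaces of Section 3, with $d=H-1$. For a subspace $F$ of dimension $p-K$, with orthogonal projector $\Pi_F$, define

$$\Delta(F)=\int\|\Pi_FC(A)\Pi_F\|^2\,\nu(dA),\qquad \widehat\Delta_T(F)=\frac1T\sum_{s=1}^T\|\Pi_F\widehat C_s\Pi_F\|^2 .$$

Here the norm is the Frobenius norm, and $\widehat C_s$ is computed with $\Sigma$ in place of $\overline\Sigma_T$.

**Theorem 6** *Assume model (5), (A1)-(A3), $\Sigma$ known, $H\ge3$, $d=H-1$ and $p\ge\max(2K+1,K+H-1)$.*

*(i) $\Delta(F)=0$ if and only if $F=E^\perp$.*

*(ii) If $\widehat F_T$ minimizes $\widehat\Delta_T$, then $\widehat F_T^\perp\to E$ almost surely as $T\to\infty$.*

The number $K$ of indices may exceed both the number of slices and the block size, whereas the SIR matrix has rank at most $H-1$.

## 5 Concluding remarks

For Gaussian regressors, and in the settings above, the blind spot of SIR belongs to its population matrix and not to its sampling distribution. A stream of small blocks makes that distribution observable.

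The results concern identification and asymptotics in a fixed model. We make no claim of efficiency. The eigenvalue gaps in Theorems 2 and 3 can be arbitrarily small, and the number of blocks needed may then be very large.

Three questions remain open. We have not treated $d<H-1$ when the covariance is estimated within the block. We do not know whether (A3) can be replaced by minimality of $E$. Finally, the proofs use the independence of orthogonal Gaussian coordinates, and they do not cover other elliptical regressors.

## Appendix: Proofs

**Preliminaries.** Put $q=H-1$, and let $\mathbb E_0$ denote expectation when $Y$ is independent of $X$. By affine equivariance of SIR, we may take $X=Z$. In model (1) we take $\eta$ to be the first coordinate vector.

We may also assume that $Y$ has a continuous distribution. Indeed, if $F$ is its distribution function, replace $Y$ by $F(Y-)+U\{F(Y)-F(Y-)\}$, with $U$ an independent uniform variable. This breaks ties at random and does not alter independence from any function of $X$.

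Three facts are used repeatedly.

(F1) The component of $Z$ orthogonal to the EDR subspace is independent of the indices and $Y$ jointly. Hence $\nu$ is invariant under the orthogonal maps that fix the EDR subspace pointwise. Under independence, $\nu=\nu_0$.

(F2) There are $\bar L=n!/(c!)^H$ possible slicings. Bounding a nonnegative function $\psi$ of the regressors and the slicing by its sum over all slicings gives $\mathbb E\psi\le\bar L\,\mathbb E_0\psi$. In particular $\nu\le\bar L\nu_0$. Almost sure statements about ranks and simple eigenvalues carry over from the independent case.

(F3) Let $S$ be a standard $k\times k$ Wishart matrix with $m\ge k$ degrees of freedom, and let $v\ne0$ be independent of $S$. Then $\|v\|^2/(v'S^{-1}v)$ is $\chi^2_{m-k+1}$ and independent of $v$ (Muirhead, 1982, Section 3.2).

Draw independent samples of size $c\ge2$ from continuous distribution functions $F_1,\dots,F_H$. Let $s(F_1,\dots,F_H)$ be the probability that the intervals spanned by the $H$ samples are pairwise disjoint. When the $F_h$ coincide, it equals $s_H=H!(c!)^H/(Hc)!$.

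For $H=c=2$, the following inequality is due to Lehmann (1951). Cohn *et al.* (1960) prove a related extremal property for intervals between adjacent order statistics. We know of no reference for the general case.

**Lemma 1** *We have $s(F_1,\dots,F_H)\ge s_H$, with equality only if all the $F_h$ coincide. Moreover, for each $\epsilon>0$, the difference $s-s_H$ is bounded away from zero over all families with $\|F_1-F_2\|_\infty\ge\epsilon$.*

PROOF. We use induction on $H$, with $s_1=1$. Condition on which sample is lowest and on its maximum $y$. Given that they exceed $y$, the other samples are independent samples from continuous distributions. Therefore

$$s\ge s_{H-1}J,\qquad J=\sum_h\int\prod_{j\ne h}(1-F_j)^c\,d(F_h^c),$$

with equality when the $F_h$ coincide. Writing $J_0$ for the value of $J$ in that case, we get $s-s_H\ge s_{H-1}(J-J_0)$.

Only the range $y<y^*=\inf\{y:\max_hF_h(y)=1\}$ contributes to $J$. On this range put $\Lambda_h=-\log(1-F_h)$ and $\Lambda=\sum_h\Lambda_h$. The function $\Lambda$ is continuous and nondecreasing from $0$ to $\infty$. We can write $\Lambda_h=\ell_h(\Lambda)$, where the $\ell_h$ are nonnegative, nondecreasing and 1-Lipschitz, with $\sum_h\ell_h(z)=z$.

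Let $\Phi(z)=\int_0^zc(e^u-1)^{c-1}du$, which is strictly convex. Since $d(F_h^c)=e^{-c\Lambda_h}d\Phi(\Lambda_h)$, Tonelli's theorem gives

$$J=\int e^{-c\Lambda}\,d\Big(\sum_h\Phi(\Lambda_h)\Big)=\int_0^\infty ce^{-cz}\sum_h\Phi(\ell_h(z))\,dz.\tag{6}$$

By Jensen's inequality, the last integral is uniquely minimized by $\ell_h(z)=z/H$ for all $h$. In that case the $F_h$ agree below $y^*$ and all tend to one at $y^*$, so they coincide.

For the last assertion, take a sequence of families with $J\to J_0$. By the Arzelà-Ascoli theorem and Fatou's lemma in (6), $\ell_h(z)\to z/H$ locally uniformly. By monotonicity, $1-e^{-\ell_h(z)}\to1-e^{-z/H}$ uniformly on $[0,\infty)$. Thus $F_1-F_2\to0$ uniformly below $y^*$, and both functions tend uniformly to one from $y^*$ on. Hence $\|F_1-F_2\|_\infty\to0$. □

Lemma 1 is connected to slicing by a change of measure. Let $g_1,\dots,g_H$ be positive functions with $\mathbb Eg_h(x)=1$, and put $F_h(y)=\mathbb E[g_h(x)\mathbf 1_{Y\le y}]$. Then

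$$\frac1{H!}\sum_{\pi}\mathbb E\prod_{h=1}^H\prod_{i\in S_h}g_{\pi(h)}(x_i)=\frac{s(F_1,\dots,F_H)}{s_H},\tag{7}$$

where $\pi$ runs over the permutations of $\{1,\dots,H\}$. Indeed, for fixed $\pi$, each of the $\bar L$ slicings contributes to the expectation the probability that samples from $F_{\pi(1)},\dots,F_{\pi(H)}$ lie one after the other in that order.

**Lemma 2** *For every $u>0$, $\mathbb Ee^{-uW}\ge\mathbb E_0e^{-uW}$. The inequality is strict unless $Y$ is independent of $X$.*

PROOF. Gaussian integration gives, with a constant $k_u>0$,

$$e^{-uW}=k_u\int_{\mathbb R^H}\prod_h\prod_{i\in S_h}e^{-u(x_i-\theta_h)^2}d\theta .$$

For $a\in\mathbb R$, let $w(a)=\mathbb Ee^{-u(x-a)^2}$, and let $F_a$ be the distribution function associated with $g(x)=e^{-u(x-a)^2}/w(a)$. Symmetrizing in $\theta$ and using (7), we obtain

$$\mathbb Ee^{-uW}=k_u\int\prod_hw(\theta_h)^c\;\frac{s(F_{\theta_1},\dots,F_{\theta_H})}{s_H}\,d\theta .$$

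The ratio is at least one, and it equals one under independence. This proves the inequality.

If equality holds, Lemma 1 and continuity in $a$ show that all the $F_a$ equal a single $F$. For each $y$, multiply $\mathbb P(Y\le y|x)-F(y)$ by the density of $x$. The convolution of this integrable function with a Gaussian kernel vanishes, so the function itself vanishes. Hence $Y$ is independent of $x$, and therefore of $X$ by (F1). □

PROOF OF THEOREM 1. Identify the centered vectors of $\mathbb R^n$ with $\mathbb R^m$, where $m=n-1$. Write the centered data matrix as $(\mathbf x,\mathbf Z)$, with $\mathbf x$ its first column. Let the columns of $\mathbf U$ be an orthonormal basis of the $q$-dimensional space of centered vectors that are constant on the slices. Then

$$\|\mathbf x\|^2\sim\chi^2_m,\qquad W=\|\mathbf x\|^2-\|\mathbf U'\mathbf x\|^2,$$

and $\mathbf Z$ is standard Gaussian and independent of $(\mathbf x,\mathbf U)$.

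*Step 1: a regression formula.* The SIR subspace is the column space of the coefficient matrix in the least squares regression of $\mathbf U$ on $(\mathbf x,\mathbf Z)$. Let $B_1$ be the first row of this matrix and $B_2$ the remaining rows. Put

$$a=\frac{\mathbf U'\mathbf x}{\|\mathbf x\|},\qquad\gamma=\frac{\mathbf Z'\mathbf x}{\|\mathbf x\|},\qquad Q=I_m-\frac{\mathbf x\mathbf x'}{\|\mathbf x\|^2}.$$

Partitioned regression and the Sherman-Morrison formula give

$$B_2=(\mathbf Z'Q\mathbf Z)^{-1}\mathbf Z'Q\mathbf U,\qquad B_1=\frac{a'-\gamma'B_2}{\|\mathbf x\|},\qquad\frac{\tau}{1-\tau}=B_1(B_2'B_2)^{-1}B_1'.$$

Given $(\mathbf x,\mathbf U)$, the vector $\gamma$ is standard Gaussian and independent of $Q\mathbf Z$. Hence

$$\mathbb E\Big[\frac\tau{1-\tau}\,\Big|\,\mathbf x,\mathbf U,Q\mathbf Z\Big]=\frac{q+a'(B_2'B_2)^{-1}a}{\|\mathbf x\|^2}.$$

*Step 2: integration over $\mathbf Z$.* Write $Q\mathbf U=\mathbf V(I_q-aa')^{1/2}$, where $\mathbf V$ has orthonormal columns orthogonal to $\mathbf x$. Then $B_2=\Xi(I_q-aa')^{1/2}$, with $\Xi=(\mathbf Z'Q\mathbf Z)^{-1}\mathbf Z'\mathbf V$.

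By rotation invariance of $\mathbf Z$, the conditional distribution of $\Xi$ depends only on $(n,p,H)$ and is invariant under right multiplication by orthogonal matrices. Thus $\mathbb E[v'(\Xi'\Xi)^{-1}v]=\kappa\|v\|^2$, for some $\kappa\in(0,\infty]$ that does not depend on the link. Taking $v=(I_q-aa')^{-1/2}a$ and using $W=\|\mathbf x\|^2(1-\|a\|^2)$, we get

$$\mathbb E\frac\tau{1-\tau}=\frac q{m-2}+\kappa\Big\{\mathbb E(1/W)-\frac1{m-2}\Big\}.\tag{8}$$

*Step 3: the constant and the sign.* Under independence, $W\sim\chi^2_{m-q}$ and $\tau\sim\mathrm{Beta}(q/2,(p-q)/2)$. The left side of (8) is then $q/(p-q-2)$, which gives

$$\kappa=\frac{(m-q-2)(m-p+q)}{p-q-2}.$$

Substitution yields (2). The expectation $\mathbb E(1/W)$ is finite by (F2). Since $1/W=\int_0^\infty e^{-uW}du$, Lemma 2 shows that it exceeds $1/(n-H-2)$ unless $Y$ is independent of $X$. □

PROOF OF THEOREM 2. By (F1), $\mathbb E(P)$ has eigenvalue $\mathbb E\tau$ on $\eta$ and a single eigenvalue on $\eta^\perp$. Its trace is $q$. It therefore suffices to compare $\mathbb E\tau$ with $\mathbb E_0\tau=q/p$.

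(i) When $n=p+1$, the matrix $(\mathbf x,\mathbf Z)$ is square and invertible. The SIR subspace is then the set of $b$ such that $(\mathbf x,\mathbf Z)b$ lies in the range of $\mathbf U$. Equivalently, it is the kernel of the $(p-q)\times p$ matrix $(\mathbf x_w,\mathbf Z_w)$ of orthonormal within-slice contrasts. Here $\|\mathbf x_w\|^2=W$, and $\mathbf Z_w$ is standard Gaussian and independent of $\mathbf x_w$. Thus

$$1-\tau=\mathbf x_w'(\mathbf x_w\mathbf x_w'+\mathbf Z_w\mathbf Z_w')^{-1}\mathbf x_w .$$

By the Sherman-Morrison formula and (F3), $(1-\tau)/\tau=W/\zeta$, with $\zeta\sim\chi_q^2$ independent of $W$. Therefore

$$\mathbb E\tau=\mathbb E\frac\zeta{\zeta+W}=\int_0^\infty\mathbb E(\zeta e^{-u\zeta})\,\mathbb E(e^{-uW})\,du ,$$

which exceeds $\mathbb E_0\tau$ by Lemma 2.

(ii) Let $c\to\infty$. Given the responses, the signs of the $x_i$ are independent and symmetric. Moreover $\max_ix_i^2/c\to0$ and $c^{-1}\sum_{i\in S_h}x_i^2\to v_h$ in probability, where $v_1<\dots<v_H$ and $\sum_hv_h=H$. By the Lindeberg theorem, $(\sqrt c\,\bar x_h)_h$ converges in distribution to $\mathcal N(0,\operatorname{diag}(v_h))$.

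Let $\omega_1,\dots,\omega_q$ be the eigenvalues of the quadratic form $\operatorname{diag}(v_h)$ restricted to vectors with zero sum. They add up to $q$. They are not all equal to one, since this would force $v_h+v_j=2$ for all $h\ne j$, which is impossible for $H\ge3$.

As $\widehat\Sigma_t\to I_p$, the continuous mapping theorem and (F3) give

$$\mathbb E\tau\to\mathbb E\frac{\sum_j\omega_j\gamma_j^2}{\sum_j\omega_j\gamma_j^2+\zeta},$$

where the $\gamma_j\sim\mathcal N(0,1)$ and $\zeta\sim\chi^2_{p-q}$ are independent. The limit is a symmetric, strictly concave function of $\omega$. It is therefore strictly smaller than its value $q/p$ at $(1,\dots,1)$. □

The next lemma rests on the injectivity of kernel mean embeddings (see Gretton *et al.*, 2012). It applies in all three settings of the paper.

**Lemma 3** *Let $\Omega$ be skew-symmetric. Then $\operatorname{tr}(\Omega C(A))=0$ for $\nu$-almost all $A$ if and only if $\nu$ is invariant under the rotations $e^{z\Omega}$, $z\in\mathbb R$.*

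PROOF. Put $g(A)=\mathbb Ee^{\operatorname{tr}(AP)}$. The derivative of $g(e^{z\Omega}Ae^{-z\Omega})$ at $z=0$ is $-\operatorname{tr}(\Omega C(A))$. It vanishes if $\nu$ is invariant.

Conversely, this derivative is a real-analytic function of $A$ on the connected manifold of projectors of rank $d$. If it vanishes $\nu$-almost everywhere, its zero set has positive $\nu_0$-measure by (F2), so it vanishes identically. Then $g$ is invariant under the rotations $e^{z\Omega}$.

Let $\varrho$ be the difference between $\nu$ and its image under one of these rotations. We have $\int e^{\operatorname{tr}(AP)}\varrho(dP)=0$ for all $A$. Integrating with respect to $\varrho(dA)$ gives

$$\sum_{k\ge0}\frac1{k!}\Big\|\int P^{\otimes k}\varrho(dP)\Big\|^2=0 .$$

All moments of the compactly supported measure $\varrho$ vanish, so $\varrho=0$. □

PROOF OF THEOREM 3. By (F1) and Lemma 3, $C(A)$ is orthogonal to every skew-symmetric matrix supported on $\eta^\perp$. Since $C(A)$ is skew-symmetric, $C(A)=\eta r'-r\eta'$ for some $r=r(A)\perp\eta$. Hence

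$$C(A)'C(A)=\|r\|^2\eta\eta'+rr'.$$

By (F1), $N$ commutes with all orthogonal maps fixing $\eta$. This gives the stated form, with $\lambda=\int\|r\|^2d\nu$. By Lemma 3, $\lambda=0$ if and only if $\nu$ is invariant under all rotations, that is, $\nu=\nu_0$. Theorem 1 completes the proof. □

PROOF OF THEOREM 4. For a positive definite matrix $S$, let $V_T(S)$ be the matrix $\widehat N_T$ computed with $S$ in place of $\overline\Sigma_T$. It is a V-statistic of order three in the independent subspaces $\widehat E_t$, and at $S=\Sigma$ its kernel has mean $N$. By compactness of the Grassmann manifold, the kernel and its first two derivatives in $S$ are uniformly bounded near $\Sigma$.

A V-statistic with bounded kernel converges almost surely to the mean of its kernel. Its deviation from that mean is an average of centered, bounded, i.i.d. terms, plus $O_p(1/T)$ (Serfling, 1980, Chapter 5). Thus $V_T(\Sigma)\to N$ almost surely, and the derivative of $V_T$ at $\Sigma$ converges almost surely to a deterministic linear map $\mathcal D$. It follows that $\widehat N_T\to N$ almost surely. Taylor's formula gives

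$$\widehat N_T-N=\frac1T\sum_{t=1}^T\big\{\psi(\widehat E_t)+\mathcal D(\widehat\Sigma_t-\Sigma)\big\}+o_p(T^{-1/2}),$$

with $\psi$ bounded and centered. The central limit theorem therefore applies jointly to $(\widehat N_T,\overline\Sigma_T)$.

The largest eigenvalue of $N$ is simple, so $\widehat\beta_T$ is a smooth function of this pair near $(N,\Sigma)$. Continuity and the delta method give (i) and (ii). The average projector is a V-statistic of order one and is handled in the same way, using Theorem 2(i). □

PROOF OF THEOREM 5. Let $G$ be the $p\times H$ matrix with columns $\sqrt c(\bar Z_h-\bar Z)$. Then $P$ projects onto the $d$ leading eigenvectors of $GG'$. The rows of $G$ lie in the $q$-dimensional space $\mathcal H=\{v\in\mathbb R^H:\sum_hv_h=0\}$. Rows $2,\dots,p$ are independent standard Gaussian vectors in $\mathcal H$, and they are independent of the first row $\xi$.

(ii) Given the responses, the $x_i$ are independent and symmetric. Hence $\sum_{S_1}x_i-\sum_{S_2}x_i$ has the distribution of $\sum_ix_i$. Thus $\xi$ is standard Gaussian in $\mathcal H$, and $\nu=\nu_0$.

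(i) Suppose that $Y$ is not independent of $X$. We show that the relative density of $\tau$ continues analytically to $(0,\infty)$ and exceeds one far from the origin.

Apply one independent, uniformly distributed orthogonal map of $\mathcal H$ to all the rows of $G$. This leaves $GG'$ unchanged. By (F2), the new matrix has a density of the form $L(\|\xi\|^2)$ with respect to the standard Gaussian distribution, where $0\le L\le\bar L$.

*Step 1: Gaussian smoothing of $L$.* For $a\in\mathbb R$, let $F_a$ now be associated with $g(x)=\exp(ax/\sqrt c-a^2/(2c))$. For $v\in\mathcal H$, put

$$D(v)=s(F_{v_1},\dots,F_{v_H})/s_H-1\ \ge0 .$$

For the original row $\xi$, identity (7) says that the average of $\mathbb E\exp(v'\xi-\|v\|^2/2)$ over permutations of the coordinates of $v$ is $1+D(v)$. These permutations are orthogonal maps of $\mathcal H$. Let $V$ be any spherically symmetric random vector in $\mathcal H$, and let $\gamma$ be an independent standard Gaussian vector. The Gaussian shift formula then gives

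$$\mathbb EL(\|V+\gamma\|^2)=1+\mathbb ED(V).\tag{9}$$

*Step 2: behavior at large scales.* Choose $V$ spherically symmetric with $\|V\|^2\sim\chi^2_{pq}$, and put $\widetilde L(z)=\mathbb EL(z\|V\|^2)$. The density $\rho$ of $V$ is proportional to $\|v\|^{(p-1)q}e^{-\|v\|^2/2}$. Since $(p-1)q\ge2$, it has continuous and integrable second derivatives.

By Taylor's formula and $\mathbb E\gamma=0$, the densities of $V$ and $V+\gamma/\sigma$ differ by $O(\sigma^{-2})$ in $L^1$. Applying (9) to $\sigma V$, we find a constant $k_1$ such that

$$\widetilde L(\sigma^2)-1\ \ge\ \mathbb ED(\sigma V)-k_1\min(1,\sigma^{-2}),\qquad\sigma>0.\tag{10}$$

By uniqueness of Laplace transforms, dependence implies that the $F_a$ are not all equal. The map $a\mapsto F_a$ is continuous in the supremum norm. Hence there are $\epsilon>0$ and bounded open intervals $I_0,I_1$ such that $\|F_a-F_b\|_\infty\ge2\epsilon$ for $a\in I_0$ and $b\in I_1$.

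Whatever the value of $v_2$, the triangle inequality shows that $\|F_{v_1}-F_{v_2}\|_\infty\ge\epsilon$ for all $v_1$ in at least one of these intervals. Use $(v_1,\dots,v_q)$ as coordinates on $\mathcal H$. Both $v_1$ and $v_2$ are free coordinates because $H\ge3$. By Lemma 1, $\int_{I_0\cup I_1}D(v)\,dv_1$ is bounded away from zero, uniformly in $v_2,\dots,v_q$.

Now restrict to $v_1\in I_0\cup I_1$ and $v_2,\dots,v_q\in[\sigma,2\sigma]$. For large $\sigma$, the density $\sigma^{-q}\rho(v/\sigma)$ of $\sigma V$ is at least a positive constant times $\sigma^{-q}$ on this set. Integrating, we obtain $k_2,\sigma_0>0$ such that

$$\mathbb ED(\sigma V)\ge k_2/\sigma,\qquad\sigma\ge\sigma_0.\tag{11}$$

*Step 3: the density of $\tau$.* Under the standard Gaussian distribution, write $GG'=R^2\sum_{j=1}^p\kappa_ju_ju_j'$. Here $R^2\sim\chi^2_{pq}$, the numbers $\kappa_1\ge\dots\ge\kappa_p\ge0$ have sum one, and $(u_j)$ is a uniformly distributed orthonormal basis. These three objects are independent.

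The vector $(u_j'\eta)_j$ is uniform on the sphere. Hence $\tau=\sum_{j\le d}(u_j'\eta)^2$ is independent of the directions of its first $d$ and its last $p-d$ coordinates. It follows that

$$\|\xi\|^2=R^2(\alpha+\tau\delta),$$

where $\alpha$ is a weighted mean of $\kappa_{d+1},\dots,\kappa_p$ and $\alpha+\delta$ is a weighted mean of $\kappa_1,\dots,\kappa_d$. The variables $R$, $\tau$ and $(\alpha,\delta)$ are independent. Under the model, the density of $\tau$ with respect to its Beta distribution under $\nu_0$ is therefore

$$\phi(z)=\mathbb E\widetilde L(\alpha+z\delta),\qquad0<z<1 .$$

We have $\alpha\ge0$, $\alpha+\delta\le1$ and $\delta\ge\kappa_d-\kappa_{d+1}>0$.

We also have $\mathbb E\delta^{-1/2}<\infty$. To see this, recall that the $r=\min(p,q)$ positive eigenvalues $l_j=R^2\kappa_j$ have joint density proportional to

$$\prod_{j\le r}l_j^{(|p-q|-1)/2}e^{-l_j/2}\prod_{i<j\le r}(l_i-l_j)$$

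(Muirhead, 1982, Section 3.2). If $d<r$, the factor $l_d-l_{d+1}$ makes $(l_d-l_{d+1})^{-1/2}$ integrable. If $d=r$, then $p>q$ and $l_{d+1}=0$, and $l_d^{-1/2}$ is integrable. Independence of $R$ and $(\kappa_j)$ gives the claim.

*Step 4: analytic continuation.* With $k=pq/2$,

$$\widetilde L(z)=\frac1{(2z)^k\Gamma(k)}\int_0^\infty L(y)\,y^{k-1}e^{-y/(2z)}dy .$$

This function is holomorphic and bounded in the sector $|\arg z|<\pi/4$. The map $z\mapsto\alpha+z\delta$ preserves the sector, so $\phi$ extends holomorphically to it. If $\nu=\nu_0$, then $\phi=1$ on $(0,1)$, and hence on $(0,\infty)$.

For $z\ge1$, however, we have $z\delta\le\alpha+z\delta\le z$. Thus (10) and (11) give

$$\sqrt z\,\{\phi(z)-1\}\ \ge\ k_2\,\mathbb P(z\delta\ge\sigma_0^2)-k_1\,\mathbb E\Big[\sqrt z\min\Big(1,\frac1{z\delta}\Big)\Big].$$

The last integrand is at most $\delta^{-1/2}$ and tends to zero as $z\to\infty$. By dominated convergence, the right side tends to $k_2>0$. Hence $\nu\ne\nu_0$.

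The converse is in (F1). The proofs of Theorems 3 and 4 use only $\nu\ne\nu_0$, (F1), (F2) and $p\ge3$, so they apply unchanged. □

PROOF OF THEOREM 6. (i) Let $\mathfrak g$ be the linear space of skew-symmetric matrices that satisfy the equivalent conditions of Lemma 3. It is stable under conjugation by any orthogonal map preserving $\nu$. We have $\Delta(F)=0$ if and only if $\mathfrak g$ contains $a\wedge b=ab'-ba'$ for all $a,b\in F$. By (F1), this holds for $F=E^\perp$.

Suppose that it also holds for some $F\ne E^\perp$. Since $p>2K$, there is a nonzero $w\in F\cap E^\perp$. Choose $a\in F\setminus E^\perp$ and write $a=a_0+e$, with $a_0\in E^\perp$ and $0\ne e\in E$. Then

$$w\wedge e=w\wedge a-w\wedge a_0\in\mathfrak g .$$

Conjugating by orthogonal maps of $E^\perp$, we obtain $\tilde w\wedge e\in\mathfrak g$ for every $\tilde w\in E^\perp$. Hence $\mathfrak g$ contains every skew-symmetric matrix supported on $F_0=E^\perp\oplus\mathbb Re$, and $\nu$ is invariant under all rotations of $F_0$.

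Since $d=H-1$, the block subspace is the range of the matrix $G$ of the previous proof. Its projection onto $F_0$ is the range of $\Pi_{F_0}G$. This range has dimension $H-1$ almost surely, and its distribution is rotation invariant in $F_0$, hence uniform.

The same range is the block subspace of Section 3 for the regression of $Y$ on $\Pi_{F_0}Z$. That regression follows a single index model with index $e'Z$, the other coordinates in $E$ being absorbed into the error. Its dimension is $p-K+1\ge H$, so Theorem 5(i) applies. It shows that $e'Z$ is independent of $Y$, which contradicts (A3).

(ii) The function $\widehat\Delta_T$ is a polynomial in $\Pi_F$ whose coefficients are V-statistics with bounded kernels. It therefore converges to $\Delta$ uniformly, almost surely. The limit is continuous on a compact set and has a unique minimizer by (i), so $\widehat F_T\to E^\perp$. □
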